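# Learning by Substitution

Claude

*Autonomous unpublished manuscript*

## Kan Extensions and the Data Scaling Law of Multi-Hop Tasks

**Abstract.** How many examples does a learner need if it can only exchange fragments of inputs that it has seen behave alike? Chang et al. formalised such pattern matching as $k$-coverage and found that two-hop tasks over $n$ tokens need about $n^{5/2-1/(2k)}$ examples. For deeper tasks they report only fitted exponents. We read coverage as the support of a left Kan extension and compute it by gluing along the computation tree. For every binary tree $T$ and every $k$ we obtain an explicit exponent $c(T,k)$. Above order $n^{c(T,k)}$, valid substitutions reach almost every input of every task. Below it they reach almost no input of a random task. When spurious substitutions are counted too, we obtain the same exponent for both deeper tree benchmarks of Chang et al. and for a wide range of other cases. For a chain with $\ell$ inputs and $k\ge2$ the exponent is $\frac{2k-2}{3k-2}\ell+O(1)$. If the learner extends its data and then searches for substitutions again, the exponent becomes $\ell/2+O(1)$ for every tree. No number of rounds of contiguous substitution goes below $\ell/2$, because random groups of density below one half are infinite.

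**Keywords.** Kan extensions, compositional generalisation, sample complexity

## 1 Introduction

A multi-hop task applies several unknown tables in succession and shows only the final answer. One way to generalise on such a task is by substitution. If two fragments gave the same answer in several common contexts, the learner treats them as interchangeable everywhere. This principle underlies distributional grammar learning (Clark and Eyraud, 2007) and compositional data augmentation (Andreas, 2020).

Chang et al. (2025) propose it as a quantitative model of pattern matching in language models. They call an input *$k$-covered* if it can be reached from a training example by substitutions that each have $k$ witnesses. For the two-hop task $f_2(f_1(x_1,x_2),x_3)$ they prove, up to logarithmic factors, that $n^{5/2-1/(2k)}$ random examples give complete coverage, and that for $k\ge2$ some task needs that many. They also study a parallel two-hop task and a three-hop task, for which they fit exponents to experiments. We know of no proof of the scaling law for these or for any deeper task.

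We take the language of Kan extensions from Melodia (2026), who studies transfer between learned representations. There the left Kan extension of the source data is the reference for what a target is forced to contain, and it is computed by gluing over comma categories. That work also shows that gluing invariants can lose information which gluing the underlying chains retains. Both ideas have analogues here. Coverage is the support of a Kan extension, and its shortfall can be located at particular nodes of the computation tree. Part of the shortfall disappears when the data are glued before equivalences are extracted.

Let $T$ be a binary tree with $\ell\ge3$ leaves. Let $s_1\le\dots\le s_{\ell-2}$ be the numbers of leaves below its *inner* nodes, those that are neither leaves nor the root. With $u_+:=\max\{u,0\}$, put

$$\theta_k(s):=\frac{\ell}{2}+1-\frac1{2k}+\frac{(s-2)(k-2)_+}{2k},\qquad c(T,k):=\min_{1\le j\le \ell-2}\max\{\theta_k(s_j),\,\ell-j\}.\tag{1.1}$$

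A node with $s$ leaves is glued at $n^{\theta_k(s)}$ examples. Once $j$ nodes are glued, $n^{\ell-j}$ classes of inputs remain, and each needs an example of its own. We prove four results.

1. **The scaling law.** For coverage by valid substitutions the threshold has order exactly $n^{c(T,k)}$. The upper bound holds for every task (Theorem 3.2) and the lower bound for almost every task (Theorem 4.3). On balanced tasks, complete coverage costs at most a further factor $\log n$.
2. **The role of shape.** For $k\le2$ the exponent depends only on $\ell$. For $k\ge3$ it depends on the tree, and chains are the worst case (Corollary 4.4).
3. **Spurious substitutions.** The original definition also counts substitutions that are witnessed by accident. The exponent is unchanged for all $k$ when $\ell\le4$, and for all trees when $k\le2$ or $k\ge2\ell/3+5$. In every case, below the threshold the coverage is negligible or identifies inputs with different answers (Theorem 5.1).
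4. **Repeated extension.** With repeated contiguous substitution the exponent lies between $\ell/2$ and $\ell/2+1-1/(2k)$ for every tree (Theorem 6.1).

| Task | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Two-hop, $f_2(f_1(x_1,x_2),x_3)$ | $2$ | $9/4$ | $5/2-1/(2k)$ |
| Parallel two-hop, $f_3(f_1(x_1,x_2),f_2(x_3,x_4))$ | $5/2$ | $11/4$ | $3-1/(2k)$ |
| Three-hop, $f_3(f_2(f_1(x_1,x_2),x_3),x_4)$ | $5/2$ | $11/4$ | $3$ |

*Table 1. The exponent $c(T,k)$ for the tree tasks of Chang et al. The first row recovers their exponent.*

Kan extensions have been used for compositional generalisation before. Maeda, Seiller and Oseki (2026) propagate observed associations along prescribed identifications and measure the resulting coverage on a linguistic benchmark. Here the identifications have to be found in a random sample, and the question is how large that sample must be. Pruthi et al. (2026) study equivalence and coverage in transformers experimentally.

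The categorical facts we need are elementary. The estimates rest on Janson's inequality, on the cut and sprinkling arguments of random graph theory, and on the density-one-half theorem for random groups. The new parts are the law (1.1), its matching bounds and the reduction of repeated substitution to random groups.

## 2 The Categorical Coverage Framework

**Conventions.** We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The tree $T$ and the integer $k\ge1$ are fixed, and $n\to\infty$. An event holds *with high probability* if its probability tends to one. We abbreviate $c=c(T,k)$. The function $\theta_k$ is nondecreasing, and

$$2\le\tfrac{\ell+1}2\le\theta_k(2)\le c<\ell,\qquad 2k\,\theta_k(s)=k(\ell+s)-(2s-3)\quad\text{for }k\ge2.\tag{2.1}$$

**Tasks.** Number the leaves of $T$ from left to right. The leaves below a node $v$ form an interval $I_v\subseteq[\ell]$ of size $s_v$. A **task** assigns a table $f_v:[n]^2\to[n]$ to each node that is not a leaf. On an input $x\in[n]^\ell$, the **state** of leaf $i$ is $x_i$. The state of any other node is its table applied to the states of its children. The state of the root is the label $f(x)$. A **chain** is the tree whose inner nodes have the leaf sets $[2],\dots,[\ell-1]$.

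For a nonempty proper subset $I\subset[\ell]$, a **fragment** at $I$ is an element $a\in[n]^I$, and a **context** is an element $z\in[n]^{[\ell]\setminus I}$. Together they form an input $(a,z)$. A **fibre** at $v$ is the set of fragments at $I_v$ that give $v$ a prescribed state.

A task is **balanced** if each table takes each value between $n/2$ and $2n$ times. By induction on the tree, every fibre $W$ at $v$ then satisfies

$$(n/2)^{s_v-1}\le|W|\le(2n)^{s_v-1}.\tag{2.2}$$

The **training set** $D$ contains each input independently with probability $p=N/n^\ell$, so that $N$ is its expected size.

**Definition 2.1.** Let $a\ne a'$ be fragments at $I$. A context $z$ is **common** to them if $(a,z),(a',z)\in D$. The pair is a **link** if it has at least $k$ common contexts and $f(a,z)=f(a',z)$ for every common context. The pair is **valid** if this equality holds for every context. A set $\Lambda$ of links defines a graph on $[n]^\ell$, with an edge between $(a,z)$ and $(a',z)$ for every $\{a,a'\}\in\Lambda$ and every context $z$.

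Links are the functional $k$-equivalences of Chang et al., and the graph of all links is their substitution graph.

**The Extension.** Regard $D$ as a discrete category. Let $\mathcal B_\Lambda$ have the inputs as objects, with one morphism $x\to x'$ if they are connected in the graph of $\Lambda$ and none otherwise. Let $J:D\to\mathcal B_\Lambda$ be the inclusion. Let $\mathcal V$ be the poset of subsets of $[n]$, and define $F:D\to\mathcal V$ by $F(x)=\{f(x)\}$.

A functor $\mathcal B_\Lambda\to\mathcal V$ is a map that is constant on components, and a natural transformation is a pointwise inclusion. So $L_\Lambda:=\operatorname{Lan}_JF$ is the least such map with $f(x)\in L_\Lambda(x)$ for all $x\in D$. Its **support** is the set on which it is nonempty.

We write $\operatorname{Cov}(D)$ for the support when $\Lambda$ consists of all links, and $\operatorname{Cov}^{\rm val}(D)$ when it consists of the valid links. Thus $\operatorname{Cov}^{\rm val}(D)\subseteq\operatorname{Cov}(D)$. Valid links persist when $D$ grows, so $\operatorname{Cov}^{\rm val}$ is monotone in $D$.

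Call a set $C$ of fragments at $I_v$ **glued** if it lies in one fibre and, for every context $z$, the inputs in $C\times\{z\}$ are connected through valid links at inner nodes.

**Proposition 2.2.**

1. **Pointwise Formula.** $L_\Lambda(x)$ is the set of labels of the training examples connected to $x$. In particular, $\operatorname{Cov}(D)$ is the $k$-coverage.
2. **Comparison.** The map $G(x)=\{f(x)\}$ is a functor on $\mathcal B_\Lambda$ iff all links in $\Lambda$ are valid. In that case $L_\Lambda\subseteq G$, with equality exactly on the support.
3. **Closed Sets.** If no edge leaves $S\subseteq[n]^\ell$ and $S\cap D=\varnothing$, then $L_\Lambda$ is empty on $S$.
4. **Gluing.** Let $v$ be an inner node. The product of glued sets at its two children is glued at $v$. If two glued sets lie in one fibre at $v$, and a member of one has $k$ common contexts with a member of the other, then their union is glued.

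*Proof.*

1. **The Comma Category.** The objects of $J\downarrow x$ are the training examples connected to $x$, and colimits in $\mathcal V$ are unions.
2. **The Universal Property.** The map $G$ is constant along all edges of a link iff the link is valid. Minimality then gives $L_\Lambda\subseteq G$, and the values of $G$ are singletons. For (3), apply minimality to the functor that equals $\varnothing$ on $S$ and $[n]$ elsewhere.
3. **Products and Unions.** In a product, change one factor at a time. For a union, two distinct members of one fibre form a valid pair, so $k$ common contexts make them a valid link. ∎

By (2), $\operatorname{Cov}^{\rm val}(D)$ is the largest set that can be reached with any selection of links that never identifies two inputs with different labels.

**Example 2.3.** Take a random three-hop task, $k=3$ and $N=n^{2.9}$. Here $\theta_3(2)=17/6$ and $\theta_3(3)=3$. The proofs below show that the fibres at $\{1,2\}$ are glued, so that the inputs fall into $n^3$ connected classes. A typical class contains no training example, and no edge leaves it. The learner has recovered the first hop and still covers almost nothing.

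## 3 Gluing Along the Tree

To glue a fibre we need a link across each of its cuts. The following estimate also applies when most fragments never occur in the sample.

**Lemma 3.1.** Consider disjoint nonempty sets of rows $A,B$ with $|A|\le|B|$, and $Z\ge k$ columns. Let each site of this array be present independently with probability at least $p$. Put $\mu=pZ$, $\lambda=p^2Z$, $\gamma=(4k)^{-k}$ and

$$\Phi=\min\{|A|\mu,\ |A|\mu^k,\ |A||B|\lambda,\ |A||B|\lambda^k\}.$$

With probability at least $1-e^{-\gamma\Phi}$, some row of $A$ and some row of $B$ are both present in $k$ common columns.

*Proof.*

1. **Janson's Inequality.** By monotonicity we may take every probability equal to $p$. A *witness* consists of the $2k$ sites given by a row of $A$, a row of $B$ and $k$ columns. Let $X$ count the present witnesses. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting or equal witnesses, of the probability that both are present. Then $\Pr(X=0)\le\exp(-(\mathbb EX)^2/\bar\Delta)$ (Janson, Łuczak and Ruciński, 2000, Theorem 2.18).
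2. **Overlaps.** Fix a witness and a nonempty set $H$ of its sites that meets $i$ columns. There are fewer than $4^k$ choices of $H$. If $H$ lies in one row, then $|H|=i$, and a fraction at most $(k/Z)^i/|A|$ of all witnesses contain it. Otherwise $|H|\le2i$, and the fraction is at most $(k/Z)^i/(|A||B|)$. Two witnesses with intersection $H$ are both present with probability $p^{4k-|H|}$. Hence
$$\frac{\bar\Delta}{(\mathbb EX)^2}\le(4k)^k\max_{1\le i\le k}\max\Bigl\{\frac1{|A|\mu^i},\frac1{|A||B|\lambda^i}\Bigr\}=\frac1{\gamma\Phi}.\qquad∎$$

**Theorem 3.2.**

1. **Almost All Inputs.** If $N/n^c\to\infty$, then $\mathbb E|\operatorname{Cov}^{\rm val}(D)|/n^\ell\to1$, uniformly over all tasks on $T$.
2. **All Inputs.** There is a constant $C=C(\ell,k)$ such that, for balanced tasks and $N\ge Cn^c\log n$, one has $\operatorname{Cov}^{\rm val}(D)=[n]^\ell$ with high probability.

*Proof.*

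1. **The Nodes to Be Glued.** Let $M$ consist of the inner nodes with $\theta_k(s_v)\le c$. It contains the inner descendants of each of its members. If $j$ attains the minimum in (1.1), then $|M|\ge j$, so $\ell-|M|\le c$. Call the maximal nodes among $M$ and the leaves the *blocks*. Their leaf sets partition $[\ell]$, and $\sum_b(s_b-1)=|M|$, where $b$ runs over the blocks.

2. **One Cut.** Consider a sample of density $Kn^{c-\ell}\le1$ with $K\ge1$, and a node $v\in M$ with $s=s_v$. Use its fragments as rows and its contexts as columns. Then $\mu=Kn^{c-s}$ and $\lambda=K^2n^{2c-\ell-s}$. The four numbers
$$c-2,\qquad s-2+k(c-s),\qquad s-3+2c-\ell,\qquad 2s-3+k(2c-\ell-s)$$
are nonnegative. The first and third are so by (2.1). The fourth equals the third for $k=1$ and equals $2k(c-\theta_k(s))$ for $k\ge2$. The second is half the fourth plus $(k(\ell-s)-1)/2\ge0$.

   Therefore $n^{s-2}\min\{\mu,\mu^k\}\ge K$ and $n^{2s-3}\min\{\lambda,\lambda^k\}\ge K$. Let $A,B$ be disjoint subsets of one fibre with $|A|\le|B|$ and $|B|\ge\beta n^{s-1}$, where $\beta\le1$. Lemma 3.1 gives
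$$\Pr(\text{no link joins }A\text{ to }B)\le\exp\bigl(-\gamma K\beta|A|/n^{s-2}\bigr).\tag{3.1}$$

3. **The Induction for an Arbitrary Task.** Fix $0<\delta\le1/3$ and $K\ge2/(\gamma\delta^4)$. For large $n$ we have $N\ge\ell Kn^c$. We may therefore couple $D$ to contain independent samples $D_0$ and $D_v$, $v\in M$, each of density $Kn^{c-\ell}$.

   At each leaf and each $v\in M$ we construct disjoint glued sets, called *cells*. Each cell has size at least $\delta n^{s_v-1}$, and together they miss a fraction at most $3\delta(s_v-1)$ of the fragments. The cells at $v$ depend only on the samples of $v$ and its descendants. At a leaf we take the singletons.

   Let $v\in M$ have $s$ leaves, and condition on the cells of its children. Their products, called *bricks*, are glued by Proposition 2.2(4). Each has size at least $\delta^2n^{s-2}$, and together they miss a fraction at most $3\delta(s-2)$. For each state of $v$, let $W$ be the union of the bricks with that state. Discard $W$ if $|W|<2\delta n^{s-1}$. Over all $n$ states this loses a fraction at most $2\delta$.

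4. **A Large Component in Each Remaining Fibre.** For a remaining $W$ put $w=|W|/n^{s-2}\ge2\delta n$. It has at most $w/\delta^2$ bricks. Consider its partitions into two unions of bricks $A,B$ with $\delta|W|\le|A|\le|B|$. By (3.1) with $\beta=\delta$, the probability that one of these partitions has no link in $D_v$ is at most
$$2^{w/\delta^2}e^{-\gamma K\delta^2w}\le e^{-w}\le e^{-2\delta n}.$$
With high probability this happens for no state and no node.

   Join two bricks of $W$ when they contain linked fragments. Some component then has more than $(1-\delta)|W|$ fragments. Indeed, a component of size between $\delta|W|$ and $(1-\delta)|W|$ would give a partition without a link. If all components were smaller than $\delta|W|$, a union of them of size between $\delta|W|$ and $2\delta|W|$ would give one.

   Take this large component as a cell at $v$. It is glued and has size at least $\delta n^{s-1}$. The total further loss is at most $\delta$, which completes the induction.

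5. **Labelling the Classes.** A product of cells, one at each block, is connected through valid links and has at least $\delta^\ell n^{|M|}$ elements. These products miss a fraction at most $3\delta\ell$ of the inputs. Since $c-\ell+|M|\ge0$, each avoids $D_0$ with probability at most $e^{-K\delta^\ell}$. The expected uncovered fraction is thus at most $3\delta\ell+e^{-K\delta^\ell}+o(1)$. Taking $\delta$ small and then $K$ large proves (1).

6. **Balanced Tasks.** Put $\beta=2^{-\ell}$ and $K=4\log n/(\gamma\beta^2)$. By monotonicity we may take $N=Kn^c$. Now let the bricks at $v\in M$ be the products of whole fibres of its children.

   A fibre at $v$ consists of at most $2n$ bricks. By (2.2), each has size at least $\beta n^{s-2}$, and the larger side of any cut has size at least $\beta n^{s-1}$. Apply (3.1) and sum over the number $m$ of bricks on the smaller side. Some cut has no link with probability at most
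$$\sum_{m\ge1}(2n)^me^{-\gamma K\beta^2m}=O(n^{-3}).$$
There are at most $\ell n$ fibres to consider. By induction on the tree, all fibres at nodes of $M$ are glued with high probability.

   There are at most $n^\ell$ products of fibres at the blocks, each of size at least $\beta n^{|M|}$. Each avoids $D$ with probability at most $e^{-K\beta}\le n^{-\ell-1}$. This proves (2). ∎

## 4 What the Extension Misses

Special tasks, such as sums in an abelian group, have more valid substitutions than their tree suggests. We first show that random tasks do not.

**Definition 4.1.** The **pieces** of $I$ are the maximal nodes $v$, leaves included, with $I_v\subseteq I$. Two fragments at $I$ are **congruent** if they give every piece the same state. Put $R=1+(2\ell+2)\log n$ and $\eta=(2R)^\ell/n$. A task is **generic** if it is balanced and any two fragments at the same $I$ that are not congruent give equal labels in at most a fraction $\eta$ of the contexts.

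Congruent pairs are always valid. Since $\eta=n^{-1+o(1)}$, the valid pairs of a generic task are exactly the congruent ones when $n$ is large.

**Lemma 4.2.** A task whose table entries are independent and uniform is generic with high probability.

*Proof.*

1. **Balance.** The number of occurrences of a value in a table is binomial with mean $n$. A Chernoff bound and a union bound give balance.

2. **The Inductive Claim.** Fix $I$ and fragments $a,a'$ that are not congruent. For a uniform context $z$, let $S_v$ and $S'_v$ be the states of $v$ on $(a,z)$ and $(a',z)$. Call $v$ *open* if $I_v\not\subseteq I$. Call it *marked* if its subtree contains a piece whose two states differ.

   We claim that, for an open node of height $h$, each value of $S_v$ and each value of $S'_v$ has $z$-probability at most $(2R)^h/n$. If $v$ is also marked, we claim the same bound for $\Pr_z(S_v=S'_v)$. An open leaf has a uniform state and is not marked, so the claim holds for leaves.

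3. **One Table.** Let $v$ be open of height $h\ge1$. Condition on the tables below it, and assume the claim for its open children. Let $E,E'\in[n]^2$ be the two pairs of child states, and put $b=2(2R)^{h-1}/n$.

   Some child is open, so each value of $E$ and of $E'$ has probability at most $b/2$. If $v$ is marked, then some child is either open and marked or a piece whose states differ. In both cases $\Pr_z(E=E')\le b/2$.

   Let $Y$ be one of the $2n+1$ quantities
$$\Pr\nolimits_z(f_v(E)=q),\qquad\Pr\nolimits_z(f_v(E')=q),\qquad\Pr\nolimits_z\bigl(E\ne E',\ f_v(E)=f_v(E')\bigr),$$
where $q\in[n]$. Reveal the entries of $f_v$ in a fixed order. In the last quantity, charge each pair $(E,E')$ to whichever of its two entries is revealed later. Then $Y$ is a sum of increments in $[0,b]$ whose conditional means are deterministic and add up to at most $1/n$.

   Since $e^u\le1+(e-1)u$ on $[0,1]$, we get $\mathbb Ee^{Y/b}\le e^{(e-1)/(nb)}\le e$. Hence $Y\le(R-1)b$ except with probability at most $e\,n^{-2\ell-2}$. As $(R-1)b+b/2\le Rb=(2R)^h/n$, these bounds give the claim at $v$.

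4. **All Pairs.** There are $O(n^{2\ell-1})$ choices of $I,a,a',v$ and $Y$, so with high probability no exception occurs. The root is open and marked and has height less than $\ell$. ∎

**Theorem 4.3.** For all large $n$, every generic task and every input $x$,

$$\Pr\bigl(x\in\operatorname{Cov}^{\rm val}(D)\bigr)\le2^\ell\,\frac N{n^c}+8^\ell\Bigl(\frac N{n^c}\Bigr)^{2k}.$$

In particular, the expected covered fraction tends to zero if $N=o(n^c)$.

*Proof.*

1. **A Candidate Closed Set.** Let $M^-$ consist of the inner nodes with $\theta_k(s_v)<c$, and put $j=|M^-|$. Then $\ell-j\ge c$. For $j=0$ this follows from (2.1). For $j\ge1$ it follows from $\theta_k(s_j)<c\le\max\{\theta_k(s_j),\ell-j\}$.

   Define the blocks of $M^-$ as before, and let $S$ consist of the inputs that have the same state as $x$ at every block. By (2.2), $|S|\le(2n)^j$. Hence
$$\Pr(S\cap D\ne\varnothing)\le2^\ell Nn^{j-\ell}\le2^\ell N/n^c.$$

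2. **Pairs That Can Leave It.** Let $a,a'$ be a valid pair at $I$ with $(a,z)\in S$ and $(a',z)\notin S$ for some $z$. Put $s=|I|$. The pair is congruent. If every piece of $I$ were a leaf or belonged to $M^-$, each would lie within a block, and the substitution would preserve all block states.

   So some piece $u$ is an inner node outside $M^-$. It follows that $\theta_k(s)\ge\theta_k(s_u)\ge c$, and that $I$ contains at least two whole blocks. Their states are prescribed by $x$, so (2.2) leaves at most $2^\ell n^{s-2}$ choices of $a$. Given $a$, the state of $a'$ at $u$ is prescribed, which leaves at most $2^\ell n^{s-1}$ choices of $a'$.

3. **Their Probability.** A given pair has $k$ common contexts with probability at most $\lambda^k$, where $\lambda=p^2n^{\ell-s}=N^2/n^{\ell+s}$. For $k\ge2$, (2.1) bounds the total for $I$ by
$$4^\ell n^{2s-3}\lambda^k=4^\ell\bigl(N/n^{\theta_k(s)}\bigr)^{2k}\le4^\ell(N/n^c)^{2k}.$$
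For $k=1$ we have $\theta_1\equiv c=(\ell+1)/2$, so $S=\{x\}$ and $a$ is determined. The total is then at most $2^\ell n^{s-1}\lambda=2^\ell(N/n^c)^2$. Sum over $I$ and apply Proposition 2.2(3). ∎

Theorems 3.2 and 4.3 identify $n^c$ as the threshold both for a random task and for the worst task on $T$. The dependence on the shape of $T$ can be read from (1.1).

**Corollary 4.4.**

1. **The Smallest Exponent.** One has $c=\ell/2+1-1/(2k)$ if $k\le2$, if $\ell=3$, or if the sibling of every leaf is a leaf.
2. **The Largest Exponent.** Among trees with $\ell$ leaves the chain maximises $c$. For the chain and $k\ge2$,
$$0\le c-\frac{(2k-2)\ell+k+1}{3k-2}<\frac12.$$

*Proof.*

1. **The Smallest Exponent.** We always have $c\ge\theta_k(2)$. Equality is attained at $j=\ell-2$ in the first two cases and at $j=\ell/2$ in the third.
2. **Chains.** A node with $s$ leaves has $s-2$ smaller inner nodes below it. Hence $s_j\le j+1$, with equality for the chain. The affine functions $j\mapsto\theta_k(j+1)$ and $j\mapsto\ell-j$ meet at $j^*=(k\ell-k-1)/(3k-2)\in(0,\ell-2]$, where their value is the displayed fraction. The first has slope in $[0,1/2)$ and the second decreases. This gives the lower bound, and $j=\lceil j^*\rceil$ gives the upper bound. ∎

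These thresholds are a cost of pattern matching. There are only $n^{(\ell-1)n^2}$ tasks on $T$. By the usual union bound for a finite class, every task on $T$ consistent with the data has vanishing error once $N/(n^2\log n)\to\infty$.

## 5 Coverage with Spurious Links

Theorem 3.2 applies to $\operatorname{Cov}(D)$ because it contains $\operatorname{Cov}^{\rm val}(D)$. For a lower bound we also have to control the links that are not valid.

**Theorem 5.1.** Let the task be generic.

1. **Every Tree and Every $k$.** Let $N=o(n^c)$ and $\delta>0$. With high probability, either $|\operatorname{Cov}(D)|\le\delta n^\ell$ or the graph of all links joins two inputs with different labels.
2. **The Same Exponent.** Suppose that $c=\theta_k(2)$, or $k\ge4c-2\ell$, or $\ell\le4$. If $N\le n^{c-\varepsilon}$ for a fixed $\varepsilon>0$, then $\mathbb E|\operatorname{Cov}(D)|=o(n^\ell)$.
3. **Exact Recovery.** If $k\ge2\ell-1$ and $N\ge Cn^c\log n$, then with high probability the extension along all links equals $x\mapsto\{f(x)\}$.

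By Corollary 4.4, the hypothesis of (2) holds for every tree when $k\le2$ or $k\ge2\ell/3+5$. The learner in (3) needs to know neither the tree nor which pairs are valid.

*Proof.*

1. **The Alternative.** If no edge joins different labels, then all links are valid and $\operatorname{Cov}(D)=\operatorname{Cov}^{\rm val}(D)$. Theorem 4.3 and Markov's inequality give (1).

2. **One Invalid Pair.** Fix an invalid pair at $I$. Put $s=|I|$ and $\lambda=N^2/n^{\ell+s}$, and take $n$ so large that $\eta\le1/2$. To be a link, the pair needs $k$ common contexts among those where its labels agree, and none among the others. These two events involve disjoint sets of inputs and are independent. The probability of a link is therefore at most
$$\frac{(\eta\lambda)^k}{k!}\,e^{-\lambda/2}\le\bigl(2\eta\min\{1,\lambda\}\bigr)^k.\tag{5.1}$$
There are $O(n^{2\ell-2})$ pairs in all. For $k\ge2\ell-1$, with high probability none is an invalid link. Theorem 3.2(2) and Proposition 2.2(2) then give (3).

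3. **Invalid Links at the Closed Set.** Fix $x$ and take $S$ from the proof of Theorem 4.3. For (2) it suffices to show that, with probability tending to one uniformly in $x$, no invalid link involves a fragment of an element of $S$. Put $t=2c-\ell-2\varepsilon$. By (5.1), an invalid pair on $s$ positions is a link with probability at most
$$n^{-k+k\min\{0,\,t-s\}+o(1)}.$$
In each case we multiply this by the number of pairs and obtain a negative exponent.

4. **The Case $c=\theta_k(2)$.** Here $S=\{x\}$, so there are at most $n^s$ pairs at $I$, and $t=2-1/k-2\varepsilon$. The exponent is at most $s-k+k(t-s)=-(k-1)(s-1)-2k\varepsilon$.

5. **The Case $k\ge4c-2\ell$.** Here $k\ge2$ by (2.1), and there are at most $n^{2s}$ pairs. The exponent $2s-k+k\min\{0,t-s\}$ is at most $2t-k\le-4\varepsilon$.

6. **The Case $\ell\le4$.** The only instance not yet treated has $\ell=4$, $(s_1,s_2)=(2,3)$ and $k=3$. Then $c=3$ and $t=2-2\varepsilon$. The blocks are the node with two leaves and the two remaining leaves. For $s=1$ the exponent is at most $2-3$. For $s\ge2$ the set $I$ contains a whole block, so there are $O(n^{2s-1})$ pairs. The exponent is then at most $2s-4+3(t-s)=2-s-6\varepsilon$. ∎

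## 6 Gluing the Data Before the Equivalences

Coverage extracts all equivalences from the original sample and glues them afterwards. At a high node, all $k$ witnesses must then use the same two long fragments, although the learner already knows many fragments to be interchangeable. Extending the data first lets it pool these witnesses.

Put $D^{(0)}=D$. Let $D^{(i+1)}$ be the support of the extension when $D^{(i)}$ is the training set and $\Lambda$ consists of its valid links at intervals. The inferred labels are correct by Proposition 2.2(2).

For a generic chain the restriction to intervals loses nothing. A congruent pair differs only on a prefix that is one of its pieces, and its common contexts give common contexts for that prefix.

For the lower bound we allow much more. Let $\operatorname{Cl}(D)$ be the least set of inputs that contains $D$ and, for every interval $I$, contains $(a',z')$ whenever it contains $(a,z)$, $(a',z)$ and $(a,z')$. This closure ignores labels and accepts a single witness. It contains the result of any number of rounds of contiguous substitution, valid or not, for every $k$.

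We use one result on random groups. It is the fixed-length version of Gromov's density theorem, proved by Żuk (2003) for length three and by Ashcroft and Roney-Dougal (2020) for general length.

> Fix $\ell\ge3$ and $0<d<1/2$. Choose $\lfloor(2m-1)^{\ell d}\rfloor$ cyclically reduced words of length $\ell$ in $m$ generators uniformly at random. The group with these relators is infinite with probability tending to one as $m\to\infty$.

**Theorem 6.1.**

1. **Upper Bound.** There is a constant $C=C(\ell,k)$ such that, for balanced tasks and $N\ge Cn^{\ell/2+1-1/(2k)}\log n$, one has $D^{(\ell-2)}=[n]^\ell$ with high probability.
2. **Lower Bound.** If $N\le n^{\ell/2-\varepsilon}$ for a fixed $\varepsilon>0$, then $|\operatorname{Cl}(D)|/n^\ell\to0$ in probability.

*Proof.*

1. **Bricks as Rows.** Take $K$ from step 6 of the proof of Theorem 3.2. By monotonicity we may take $N=Kn^{\theta_k(2)}$. At an inner node with $s$ leaves, let the bricks again be the products of the fibres of its children. For a brick $Q$ and a context $z$, call the site $(Q,z)$ present if $D$ meets $Q\times\{z\}$.

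   The sites are independent, and each is present with probability at least
$$p':=pn^{(s-2)/2}=Kn^{(s-\ell)/2-1/(2k)}=o(1).$$
For $s=2$ this is an equality. For $s\ge3$ and large $n$, (2.2) gives $|Q|\ge2n^{(s-2)/2}$, so the probability is at least $1-e^{-2p'}\ge p'$.

2. **All Cuts Are Crossed.** Apply Lemma 3.1 with $p'$ and $Z=n^{\ell-s}$. Then $\mu\ge K$ and $\lambda=K^2n^{-1/k}$. A fibre has between $n/2$ and $2n$ bricks. A cut with $m$ bricks on the side that has fewer therefore has $\Phi\ge mK/4$.

   We have $\sum_{m\ge1}(2n)^me^{-\gamma Km/4}=O(n^{-3})$. So with high probability every cut of every fibre is crossed by two bricks that are present in $k$ common contexts.

3. **One Level per Round.** On this event, the fibres at an inner node of height $h$ are glued for the training set $D^{(h-1)}$. For $h=1$ the bricks are singletons, and step 2 gives the claim. For $h\ge2$ the bricks are glued for $D^{(h-2)}$ by induction and monotonicity. Hence $D^{(h-1)}$ contains all of $Q\times\{z\}$ whenever $(Q,z)$ is present, and step 2 supplies a valid link across every cut.

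   The children of the root have height at most $\ell-2$. Each of the $n^2$ products of their fibres has at least $2^{-\ell}n^{\ell-2}$ elements. Since $N\ge Kn^2$, all these products meet $D$ with high probability. This proves (1).

4. **The Group of the Sample.** Take $m=\ell n$ generators $g_{i,q}$, with $i\in[\ell]$ and $q\in[n]$, and put $g(x)=g_{1,x_1}\cdots g_{\ell,x_\ell}$. Consider any group in which $g(x)=1$ for all $x\in D$. For words $u,w,u',w',a,a'$, the relations $uaw=ua'w=1$ give $a=a'$. Then $u'aw'=1$ gives $u'a'w'=1$. Consequently
$$g(x)=1\qquad\text{for all }x\in\operatorname{Cl}(D).\tag{6.1}$$

5. **An Infinite Quotient.** Choose $d'$ and $d$ with $\max\{1/2-\varepsilon/\ell,\,1/\ell\}<d'<d<1/2$. Let $R_1$ and $R_2$ be independent random sets, each containing every cyclically reduced word of length $\ell$ independently with probability $n^{\ell(d'-1)}\ge p$. The words $g(x)$ are distinct and cyclically reduced. We may therefore arrange that $g(D)\subseteq R_1$, with $R_2$ independent of $(D,R_1)$.

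   Let $\Gamma$ be the group with relators $R_1\cup R_2$. This set has expected size $O(n^{\ell d'})$ and is uniform given its size. With high probability it can thus be enlarged to a uniform set of $\lfloor(2m-1)^{\ell d}\rfloor$ words. Adding relators passes to a quotient, so the quoted theorem shows that $\Gamma$ is infinite with high probability.

6. **A Large Closure Makes It Finite.** Fix $\delta>0$ and suppose that $|\operatorname{Cl}(D)|\ge\delta n^\ell$. Some suffix $(x_2,\dots,x_\ell)$ then occurs in $\operatorname{Cl}(D)$ with at least $\delta n$ first tokens. By (6.1), the corresponding generators all equal one element $g$ of $\Gamma$. Choose such a set $A$ of generators as a function of $D$.

   For each generator $h$ there are at least $(\delta n)^{\ell-1}$ words $ha_2\cdots a_\ell$ with all $a_i\in A$, and they are cyclically reduced. The set $R_2$ avoids all of them with probability at most $\exp(-\delta^{\ell-1}n^{\ell d'-1})$. Since $\ell d'>1$, with conditional probability $1-o(1)$ it contains such a word for every $h$.

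   Every generator then equals $g^{1-\ell}$. Taking $h\in A$ gives $g^\ell=1$, so $\Gamma$ is finite. By step 5, $\Pr(|\operatorname{Cl}(D)|\ge\delta n^\ell)\to0$. ∎

In Example 2.3 one round covers a vanishing fraction of the inputs, whereas two rounds cover all of them. For long chains and $k\ge3$, repetition lowers the exponent by $\frac{k-2}{6k-4}\ell+O(1)$.

## 7 Conclusion

Reading coverage as a Kan extension reduces its scaling law to two questions: which nodes the sample glues, and whether it labels the classes that remain. The answer is the exponent (1.1), for every binary computation tree and every evidence threshold. In the original definition of coverage, the parallel two-hop task has exponent $3-1/(2k)$. The three-hop task has the same exponent for $k\le2$ and exponent $3$ otherwise. Repeated extension removes the dependence on shape from the leading term, which is then $\ell/2$.

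Two ranges remain undetermined. Outside the cases of Theorem 5.1(2) we do not find the threshold of $\operatorname{Cov}(D)$ when spurious links count as successes. We show only that any gain below $n^c$ identifies inputs with different labels. For repeated substitution our two exponents differ by $1-1/(2k)$, and the lower bound concerns contiguous fragments. All results assume uniform sampling and a fixed binary tree. They describe learners that generalise by substitution, and whether a trained network is such a learner remains an empirical question.
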